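\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}

\def\R{\mathbb R}
\def\Rn{\mathbb R^n}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries Convergence and Failure of the BFGS Method\\[4pt] for Pseudoconvex Optimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
The BFGS method is globally convergent on convex functions, by a theorem of Powell from 1976, and it can fail on general non-convex functions.
We study the unmodified method on pseudoconvex functions, with a strong Wolfe or an exact line search.
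We prove that a bounded sequence of iterates minimizes the objective function, provided that the gradient is constant on every segment on which the function is constant.
This covers all convex and all strictly pseudoconvex functions of class $C^2$. For the latter, the whole sequence converges to the minimizer.
The proviso cannot be dropped. We construct a $C^\infty$ pseudoconvex function of three variables, with bounded level sets and a single stationary point, on which the iterates obtained with exact line searches do not converge and the gradients stay bounded away from zero.

\medskip
\noindent\textbf{Keywords.} BFGS method. Pseudoconvexity. Global convergence. Counterexample.

\section{Introduction}
This paper deals with the problem
\begin{equation}\label{prob}
\min_{x\in\Rn} f(x),
\end{equation}
where $f$ is twice continuously differentiable, but only $f$ and $\nabla f$ are available to the algorithm.
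A standard tool in this setting is the \textit{BFGS method}.
Its global theory rests on a theorem of Powell~\cite{powell76}: if $f$ is convex with bounded level sets and the stepsizes satisfy the Wolfe conditions, then the objective values tend to the minimum.
The theorem has been extended to other updates~\cite{bny} and made quantitative~\cite{ding}, again for convex $f$.
For general non-convex functions the method can fail~\cite{dai02,dai13,diao,masc04,masc14}, and the usual remedy is to modify the update (see, e.g.,~\cite{lifukushima}).

Between these two cases lie the \textit{pseudoconvex} functions. Their level sets are convex and all their stationary points are global minimizers.
For this class, Cristofari~\cite{cristofari} proved that methods based on regularized quadratic models generate a convergent sequence when the model matrices are uniformly positive definite and satisfy $Q_{k+1}\preceq(1+\psi_k)Q_k$ with summable $\{\psi_k\}$.
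To meet these requirements, the BFGS update is damped in~\cite{cristofari}, and the resulting variants are the best ones in the experiments reported there.
This raises the question of whether \textit{the ordinary BFGS method needs any safeguard on a pseudoconvex function}.
To our knowledge, neither a convergence theorem nor a counterexample was available for this class.

We show that the answer depends on the flat pieces of the level surfaces of $f$.
\begin{itemize}
\item If $\nabla f$ is constant on every segment on which $f$ is constant, then all limit points of a bounded BFGS sequence, computed with a strong Wolfe or an exact line search, are minimizers. In particular, \textit{the whole sequence converges to the minimizer when $f$ is strictly pseudoconvex} (Theorem~\ref{th:conv}).
\item Without that property, \textit{the method can fail on a $C^\infty$ pseudoconvex function with bounded level sets} (Theorem~\ref{th:example}). The failure occurs with exact line searches, each having a unique solution, and in dimension three, which is the smallest possible for such an example.
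\end{itemize}

Powell's proof uses convexity through the inequality $\norm y^2\le L\,y^Ts$, where $s$ is a step and $y$ is the corresponding change of the gradient.
This inequality is false for strictly pseudoconvex functions.
We show that, if the method failed on such a function, then the inequality would still hold \textit{on average along the iterates}, which is enough for a contradiction.
The main tool is an identity that controls the total variation of suitably scaled search directions.

Section~\ref{sec:pseudo} introduces the classes of functions under study, and Section~\ref{sec:bfgs} presents the method together with the identity just mentioned.
The convergence theorem is proved in Section~\ref{sec:analysis} and the counterexample is built in Section~\ref{sec:example}.
Section~\ref{sec:conclusions} compares the results with earlier ones and lists what remains open.

\section{Pseudoconvexity and Flat Segments}\label{sec:pseudo}
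We write $\norm\cdot$ for the Euclidean norm and for the matrix norm it induces.

\begin{definition}[pseudoconvexity]
The function $f$ is \textit{pseudoconvex} if, for all $x\ne x'$,
\[
\nabla f(x)^T(x'-x)\ge0\quad\Rightarrow\quad f(x')\ge f(x).
\]
It is \textit{strictly pseudoconvex} if the same hypothesis implies $f(x')>f(x)$.
\end{definition}

The level sets $\{x\colon f(x)\le v\}$ of a pseudoconvex function are convex~\cite{mangasarian}. Their boundaries may contain segments, and the next definition concerns the gradient along them.

\begin{definition}[flat-regularity]
The function $f$ is \textit{flat-regular} if $\nabla f(x)=\nabla f(x')$ whenever $f$ is constant on the segment $[x,x']$.
\end{definition}

\begin{lemma}\label{lemma:classes}
Convex functions and strictly pseudoconvex functions are flat-regular.
If $f$ is flat-regular, then so is $\psi\circ f\circ A$ for every affine map $A$ and every smooth $\psi$ with $\psi'>0$.
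\end{lemma}

\begin{proof}
Let $f$ be constant on $[x,x']$ with $x\neq x'$, so that $\nabla f(x)^T(x'-x)=0$.
This is impossible if $f$ is strictly pseudoconvex.
If $f$ is convex, then the tangent plane at $x$ supports $f$ at $x'$ too, and hence $\nabla f(x)=\nabla f(x')$.
The last assertion follows from the chain rule.
\end{proof}

The typical function that is pseudoconvex but not flat-regular is $f(t,z)=z/t$ on $\{t>0\}$. It vanishes on the line $z=0$, where its gradient is $(0,1/t)$.

\begin{remark}\label{rem:powell}
The strictly pseudoconvex case does not reduce to the convex one.
The function $f(t,z)=(z+(t-1)^4)/t$ is strictly pseudoconvex on $\{t>0\}$.
At $(1,0)$, the Hessian of $\psi\circ f$ has negative determinant for every smooth $\psi$ with $\psi'>0$.
Moreover, the step from $(1-h,0)$ to $(1,0)$ is an exact line search step with $\norm y^2/y^Ts\sim1/(4h^2)$ as $h\to0$.
\end{remark}

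The following observation will be used to detect flat segments.

\begin{lemma}\label{lemma:flat}
Let $f$ be pseudoconvex. If $f(x)=f(x')$ and $\nabla f(x')$ is a positive multiple of $\nabla f(x)$, then $f$ is constant on $[x,x']$.
\end{lemma}

\begin{proof}
Convexity of the level set gives $f\le f(x)$ on $[x,x']$. Hence $\nabla f(x)^T(x'-x)\le0$ and $\nabla f(x')^T(x-x')\le0$, which together imply $\nabla f(x)^T(x'-x)=0$.
Pseudoconvexity then gives $f\ge f(x)$ on $[x,x']$.
\end{proof}

\section{The BFGS Method}\label{sec:bfgs}
The method is stated in Algorithm~\ref{alg:bfgs}, where $g_k:=\nabla f(x_k)$. We always suppose that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point.

\begin{algorithm}
\caption{BFGS method}\label{alg:bfgs}
\begin{algorithmic}[1]
\State take $x_0\in\Rn$ and a symmetric matrix $B_0\succ0$
\For{$k=0,1,\ldots$}
\State find a stepsize $\alpha_k>0$ and set $s_k=-\alpha_kB_k^{-1}g_k$
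\State set $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$
\State set $B_{k+1}=B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{y_k^Ts_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

We use the notation
\[
H_k:=B_k^{-1},\qquad \Gamma_k:=g_k^TH_kg_k,\qquad a_k:=-g_k^Ts_k=\alpha_k\Gamma_k,\qquad \rho_k:=y_k^Ts_k.
\]

\begin{condition}\label{cond:ls}
There are constants $c_1,c_2\in(0,1)$ and $c_3\ge0$ such that, for every $k$, either $\alpha_k$ minimizes $f(x_k-\alpha H_kg_k)$ over $\alpha\ge0$, or
\begin{equation}\label{wolfe}
f(x_{k+1})\le f(x_k)-c_1a_k\qquad\text{and}\qquad -c_2a_k\le g_{k+1}^Ts_k\le c_3a_k.
\end{equation}
\end{condition}

The strong Wolfe conditions correspond to $c_3=c_2$. Under Condition~\ref{cond:ls} we have
\begin{equation}\label{rho}
(1-c_2)a_k\le\rho_k\le(1+c_3)a_k,
\end{equation}
so that all matrices $B_k$ are positive definite and $\{f(x_k)\}$ is strictly decreasing.
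When~\eqref{wolfe} holds, Algorithm~\ref{alg:bfgs} is the instance of the scheme of~\cite[Algorithm~1]{cristofari} with zero regularization parameter and $Q_k=B_k/\alpha_k$. Here, however, no restriction is placed on $\{Q_k\}$.

Our analysis is based on the search direction scaled so that $g_k^Tu_k=-1$, and on the part of $H_k$ that is tangent to the level surface:
\[
u_k:=\frac{s_k}{a_k}=-\frac{H_kg_k}{\Gamma_k},\qquad \tilde H_k:=H_k-\Gamma_ku_ku_k^T.
\]
We have $\tilde H_kg_k=0$, and $\tilde H_k\succeq0$ by the Cauchy--Schwarz inequality.
The next identity says that every change of $u_k$ uses up a part of $\tilde H_k$.

\begin{lemma}\label{lemma:identity}
If Condition~\ref{cond:ls} holds, then, for every $k\ge0$,
\begin{equation}\label{identity}
\tilde H_{k+1}+\Gamma_{k+1}(u_{k+1}-u_k)(u_{k+1}-u_k)^T=\tilde H_k+\rho_ku_ku_k^T.
\end{equation}
\end{lemma}

\begin{proof}
Let $q:=\rho_k/a_k=y_k^Tu_k=1+g_{k+1}^Tu_k$, and set
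\[
E:=I-u_ky_k^T/q,\qquad F:=I-u_kg_{k+1}^T/q.
\]
The inverse form of the update reads $H_{k+1}=EH_kE^T+(\rho_k/q^2)u_ku_k^T$.
Since $Eu_k=0$, $E\tilde H_k=F\tilde H_k$ and $Fu_k=u_k/q$, it becomes
\[
H_{k+1}=F(\tilde H_k+\rho_ku_ku_k^T)F^T.
\]
Now $F^{-1}=I+u_kg_{k+1}^T$ and $H_{k+1}g_{k+1}=-\Gamma_{k+1}u_{k+1}$. Therefore
\[
\tilde H_k+\rho_ku_ku_k^T=H_{k+1}-\Gamma_{k+1}(u_ku_{k+1}^T+u_{k+1}u_k^T)+\Gamma_{k+1}u_ku_k^T,
\]
which is~\eqref{identity}.
\end{proof}

\section{Analysis of Global Convergence}\label{sec:analysis}
We argue by contradiction, so we first study sequences along which the method fails.

\begin{assumption}\label{assump:fail}
The sequence $\{x_k\}$ is generated by Algorithm~\ref{alg:bfgs} under Condition~\ref{cond:ls}, it is bounded, and $\norm{g_k}\ge\varepsilon_0>0$ for all $k$.
\end{assumption}

In this section, $\Omega$ is the closed convex hull of the iterates, and $L>0$ bounds $\norm{\nabla^2f}$ at all points within distance $2$ of $\Omega$.
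The letter $C$ stands for positive constants that do not depend on the iteration indices.

\subsection{Preliminary Results}
No form of convexity is used in this subsection. For $N\ge1$, define
\[
T_N:=\sum_{k<N}\frac{\norm{y_k}^2}{a_k},\qquad
S_N:=\sum_{k<N}\norm{s_k}\norm{u_k},\qquad
W_N:=\sum_{k<N}\norm{u_{k+1}-u_k},
\]
and note that $\norm{s_k}\norm{u_k}=u_k^Ts_k=a_k\norm{u_k}^2$.
The first lemma is the trace and determinant argument of~\cite{powell76}.

\begin{lemma}\label{lemma:powell}
Under Assumption~\ref{assump:fail}, the following holds:
\begin{enumerate}[label=(\roman*)]
\item $a_k\to0$;
\item $\tr B_N+\sum_{k\le N}1/\Gamma_k\le C(1+T_N)$ for all $N\ge1$;
\item the sequence $\{T_N/N\}$ is unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
The differences $f(x_k)-f(x_{k+1})$ tend to zero, and they are at least $c_1a_k$ when~\eqref{wolfe} holds.
For an exact line search we have $a_k=\rho_k\le L\norm{s_k}^2$. Comparing $x_{k+1}$ with $x_k+a_ks_k/(L\norm{s_k}^2)$ then gives $f(x_k)-f(x_{k+1})\ge a_k^2/(2L\norm{s_k}^2)$. Since $\{s_k\}$ is bounded, item~(i) follows.

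Taking traces in the update formula, we get
\[
\tr B_N+\sum_{k<N}\frac{\norm{g_k}^2}{\Gamma_k}=\tr B_0+\sum_{k<N}\frac{\norm{y_k}^2}{\rho_k}.
\]
Together with~\eqref{rho} and $\norm{g_N}^2/\Gamma_N\le\tr B_N$, this proves item~(ii).

Finally, since $s_k^TB_ks_k=a_k^2/\Gamma_k$, the determinant formula for the update yields
\[
\frac{\det B_N}{\det B_0}=\prod_{k<N}\frac{\rho_k}{s_k^TB_ks_k}\ge(1-c_2)^N\prod_{k<N}\frac{\Gamma_k}{a_k}.
\]
Suppose that $T_N\le CN$. By item~(ii) and the arithmetic--geometric mean inequality, $\det B_N\le(CN)^n$ and $\prod_{k<N}\Gamma_k\ge C^{-N}$.
Hence the geometric mean of $a_0,\ldots,a_{N-1}$ is bounded away from zero, which contradicts item~(i).
\end{proof}

We now combine the recursion for $B_k$ with the one for $\tilde H_k$. Using a matrix and its inverse together in this way goes back to~\cite{powell71}.

\begin{lemma}\label{lemma:variation}
Under Assumption~\ref{assump:fail}, there is $C_0>0$ such that
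\[
S_N+W_N\le C_0(1+T_N)\quad\forall N\ge1.
\]
\end{lemma}

\begin{proof}
Take traces in~\eqref{identity} and sum over $k<N$. Using $\tilde H_N\succeq0$ and~\eqref{rho}, we obtain
\[
\sum_{k<N}\Gamma_{k+1}\norm{u_{k+1}-u_k}^2\le\tr\tilde H_0+(1+c_3)S_N.
\]
By the Cauchy--Schwarz inequality and item~(ii) of Lemma~\ref{lemma:powell},
\begin{equation}\label{W2}
W_N^2\le C(1+T_N)(1+S_N).
\end{equation}
On the other hand, summation by parts and the boundedness of $\{x_k\}$ give
\begin{equation}\label{SW}
S_N=u_0^T(x_N-x_0)+\sum_{k<N}(u_{k+1}-u_k)^T(x_N-x_{k+1})\le C(1+W_N).
\end{equation}
Inserting~\eqref{SW} into~\eqref{W2} yields $1+W_N\le C(1+T_N)$. The bound on $S_N$ then follows from~\eqref{SW}.
\end{proof}

The next result is the central step. If the method fails, then the gradient changes by a fixed amount over stretches of iterations on which even the sum of $\sqrt{a_k}$ is negligible.

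\begin{proposition}\label{prop:osc}
Under Assumption~\ref{assump:fail}, there are $\delta>0$ and pairs of indices $i_m<j_m$ such that
\[
\norm{g_{j_m}-g_{i_m}}\ge\delta\quad\forall m,\qquad\lim_{m\to\infty}\sum_{k=i_m}^{j_m-1}\sqrt{a_k}=0.
\]
\end{proposition}

\begin{proof}
Set $\varepsilon:=1/(2C_0(L+8))$. Choose a matrix-valued polynomial $G$ with $\norm{G-\nabla^2f}\le\varepsilon$ on $\Omega$.
Let $K>0$ bound both $\norm G$ and the Lipschitz constant of $G$ on $\Omega$, and set $\delta:=\varepsilon/K$.
If the assertion fails for this $\delta$, then there is $\eta>0$ such that, for all $i<j$,
\begin{equation}\label{eta}
\norm{g_j-g_i}\ge\delta\quad\Rightarrow\quad\sum_{k=i}^{j-1}\sqrt{a_k}\ge\eta.
\end{equation}
Since $a_k\to0$, there is then $k_0$ such that $\norm{y_k}<\delta$ for all $k\ge k_0$.

Define $v_k:=G(x_k)u_k$. The vector $y_k/a_k$ is the average of $\nabla^2f$ on $[x_k,x_{k+1}]$ applied to $u_k$, so that $\norm{y_k/a_k-v_k}\le(\varepsilon+K\norm{s_k})\norm{u_k}$.
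Using $\norm{y_k}\le\min\{L\norm{s_k},\delta\}$, we get
\begin{equation}\label{yv}
\frac{\norm{y_k}^2}{a_k}\le y_k^Tv_k+\varepsilon(L+1)\norm{s_k}\norm{u_k}\quad\forall k\ge k_0.
\end{equation}

Fix $N>k_0$ and split $\{k_0,\ldots,N-1\}$ into consecutive blocks $I=\{i,\ldots,j-1\}$, where $j$ is the first index after $i$ such that $\norm{g_j-g_i}\ge\delta$ or $j=N$.
Any two of $g_i,\ldots,g_j$ are within distance $4\delta$.
Let $l\in I$ minimize $\norm{u_k}$ over $I$. Summation by parts gives
\[
\sum_{k\in I}y_k^Tv_k=(g_j-g_i)^Tv_l+\sum_{k=l}^{j-1}(g_j-g_{k+1})^T(v_{k+1}-v_k)-\sum_{k=i}^{l-1}(g_{k+1}-g_i)^T(v_{k+1}-v_k).
\]
Since $\norm{v_{k+1}-v_k}\le K\norm{u_{k+1}-u_k}+K\norm{s_k}\norm{u_k}$ and $K\delta=\varepsilon$, it follows that
\begin{equation}\label{block}
\sum_{k\in I}y_k^Tv_k\le4\varepsilon\norm{u_l}+4\varepsilon\sum_{k\in I}\bigl(\norm{u_{k+1}-u_k}+\norm{s_k}\norm{u_k}\bigr).
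\end{equation}
In the last block we use $\norm{u_l}\le\norm{u_0}+W_N$. In every other block, \eqref{eta} and the choice of $l$ give
\[
\norm{u_l}\le\frac1\eta\sum_{k\in I}\sqrt{a_k}\norm{u_k}\le\frac12\sum_{k\in I}\Bigl(\norm{s_k}\norm{u_k}+\frac1{\eta^2}\Bigr).
\]
Summing~\eqref{block} over the blocks and using~\eqref{yv}, we obtain
\[
T_N\le T_{k_0}+4\varepsilon\norm{u_0}+\varepsilon(L+8)(S_N+W_N)+\frac{2\varepsilon N}{\eta^2}.
\]
By Lemma~\ref{lemma:variation} and the choice of $\varepsilon$, the third term on the right is at most $(1+T_N)/2$.
Hence $\{T_N/N\}$ is bounded, contradicting item~(iii) of Lemma~\ref{lemma:powell}.
\end{proof}

\subsection{Main Result}
Pseudoconvexity enters through the fact that Powell's inequality survives for the \textit{direction} of the gradient, $\nu_k:=g_k/\norm{g_k}$.

\begin{lemma}\label{lemma:normal}
If $f$ is pseudoconvex and Assumption~\ref{assump:fail} holds, then $\norm{\nu_{k+1}-\nu_k}\le C\sqrt{a_k}$ for all $k$.
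\end{lemma}

\begin{proof}
Let $R:=\min\{1,\varepsilon_0/L\}$, $\Delta:=\norm{\nu_{k+1}-\nu_k}$ and $d:=R(\nu_k-\nu_{k+1})$. Then $\nu_k^Td=-\nu_{k+1}^Td=R\Delta^2/2$, and therefore
\[
f(x_{k+1}+d)\le f(x_{k+1})-\tfrac12\varepsilon_0R\Delta^2+\tfrac12LR^2\Delta^2\le f(x_{k+1})<f(x_k).
\]
By pseudoconvexity, $0>g_k^T(s_k+d)\ge-a_k+\varepsilon_0R\Delta^2/2$.
\end{proof}

\begin{theorem}\label{th:conv}
Let $f\in C^2(\Rn)$ be pseudoconvex and flat-regular. Let $\{x_k\}$ be generated by Algorithm~\ref{alg:bfgs} under Condition~\ref{cond:ls}, from any $x_0$ and any $B_0\succ0$.
Suppose that $\{x_k\}$ is bounded, as is the case when $\{x\colon f(x)\le f(x_0)\}$ is bounded. Then
\[
\lim_{k\to\infty}f(x_k)=\min_{x\in\Rn}f(x)\qquad\text{and}\qquad\lim_{k\to\infty}\nabla f(x_k)=0.
\]
If $f$ is strictly pseudoconvex, then the whole sequence $\{x_k\}$ converges to the unique minimizer of $f$.
\end{theorem}

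\begin{proof}
Suppose that Assumption~\ref{assump:fail} holds, and take $\delta$, $i_m$ and $j_m$ from Proposition~\ref{prop:osc}. Since every $a_k$ is positive, $i_m\to\infty$.
Passing to a subsequence, let $x_{i_m}\to\bar x$ and $x_{j_m}\to\hat x$.
Then $f(\bar x)=f(\hat x)$ and $\norm{\nabla f(\bar x)-\nabla f(\hat x)}\ge\delta$, and both gradients are non-zero. By Lemma~\ref{lemma:normal},
\[
\norm{\nu_{j_m}-\nu_{i_m}}\le C\sum_{k=i_m}^{j_m-1}\sqrt{a_k}\to0.
\]
Thus $\nabla f(\hat x)$ is a positive multiple of $\nabla f(\bar x)$, and Lemma~\ref{lemma:flat} shows that $f$ is constant on $[\bar x,\hat x]$. This contradicts flat-regularity.

Consequently $\liminf_k\norm{g_k}=0$, so some limit point is stationary and hence a global minimizer.
As $\{f(x_k)\}$ is decreasing, all limit points are global minimizers, and the two limits follow from the boundedness of $\{x_k\}$.
A strictly pseudoconvex function is flat-regular by Lemma~\ref{lemma:classes} and has at most one minimizer, which gives the last assertion.
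\end{proof}

\section{An Example of a Non-Convergent Sequence}\label{sec:example}
We now show that Theorem~\ref{th:conv} is false without flat-regularity.

\begin{theorem}\label{th:example}
For every $n\ge3$, there are a pseudoconvex function $f\in C^\infty(\Rn)$, with bounded level sets and exactly one stationary point, and a starting point for which Algorithm~\ref{alg:bfgs}, with $B_0=I$ and exact line searches, behaves as follows:
\begin{enumerate}[label=(\roman*)]
\item the restriction of $f$ to each search line has exactly one stationary point;
\item every step satisfies~\eqref{wolfe} for all $c_1\le10^{-4}$ and all $c_2$, $c_3$;
\item $\{x_k\}$ does not converge, $\inf_k\norm{\nabla f(x_k)}>0$ and $\lim_kf(x_k)>\min f$.
\end{enumerate}
\end{theorem}

We work in $\R^3$, with coordinates $x=(t,w,z)$. Near the iterates, the objective will have the form $P(x)/t$, where $P$ is convex and $\partial P/\partial z=1$.
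We first prescribe points $x_k$ and vectors $g_k$ that obey the BFGS recursion. We then check that the planes they define are in convex position, and finally interpolate them.
Prescribing the iterates before the function is the approach of~\cite{boltepauwels,dai02,masc04}. Writing $B_k$ as a sum of rank-one matrices built from gradients is a device of Mascarenhas (see~\cite[eq.~(6)]{masc14}).

\subsection{The iterates}
Let $\{\phi_k\}$ be the sequence of period four with
\[
(\phi_0,\phi_1,\phi_2,\phi_3)=(1,\ 0.001,\ 0.5,\ 0.996).
\]
The first coordinate of $x_k$ will be $t_k:=1/\phi_k$, and the third component of $g_k$ will be $\phi_k$.
Set $\delta_k:=\phi_{k+1}-\phi_k$, so that
\[
D:=-\delta_0=0.999,\qquad\delta_1=0.499,\qquad\delta_2=0.496,\qquad\delta_3=0.004,
\]
and let $\kappa:=\phi_3/\delta_1$.
As before, $y_k:=g_{k+1}-g_k$. We denote by $\gamma_k$ the second component of $g_k/\phi_k$, and by $U_k$ the first component of $u_k$.

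\begin{definition}[admissible triple]\label{def:adm}
Let $g_0,g_1,g_2\in\R^3$ be linearly independent, with third components $\phi_0,\phi_1,\phi_2$. Define $u_0,u_1,u_2$ by
\begin{equation}\label{dual}
g_i^Tu_j=\begin{cases}-1&\text{if }i\le j,\\0&\text{if }i>j,\end{cases}\qquad i,j\in\{0,1,2\}.
\end{equation}
The triple is \textit{admissible} if $U_0>0$, $\gamma_1>\gamma_2$ and $\phi_1U_1=-(D+\tau)U_0$ for some $\tau\in[1/2,3/2]$.
\end{definition}

An admissible triple is
\begin{equation}\label{start}
g_0=(-1,2000,1),\qquad g_1=(0,1,0.001),\qquad g_2=(0,0,0.5),
\end{equation}
for which $u_0=(1,0,0)$, $u_1=(-1999,-1,0)$, $\tau=1$ and $\gamma_1-\gamma_2=1000$.

We next describe one cycle of four steps, starting from any admissible triple. Put
\[
g_3:=\kappa y_1,\qquad u_3:=u_2-u_1/\kappa,\qquad V_j:=-U_j/U_0\quad(j=1,2,3).
\]
By~\eqref{dual}, the basis $(u_0,u_1,-u_2)$ is dual to $(y_0,y_1,g_2)$. Hence $(0,0,1)=\delta_0u_0+\delta_1u_1-\phi_2u_2$, and the first components give $\phi_2V_2=D+\delta_1V_1$. It follows that
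\begin{equation}\label{V}
V_1=999+1000\tau,\qquad V_2=999+998\tau,\qquad\phi_3V_3=D+\delta_2V_2.
\end{equation}
In particular, the numbers
\begin{equation}\label{ak}
a_j:=(t_{j+1}-t_j)/U_j,\qquad j=0,1,2,3,
\end{equation}
are positive. Given a parameter $b\in[1/40,1/8]$, define
\[
\beta:=\frac{a_2}{ba_0},\qquad\mu:=\delta_2+\beta D,\qquad\mu':=\delta_2-bD,\qquad\theta:=\frac{\mu b}{b+\beta}.
\]
Since $\beta V_2=(t_2-t_3)/(999b)$, $V_2\ge1498$ and $bD<\delta_2$, we have
\begin{equation}\label{bounds}
0<\beta V_2<0.04,\qquad\beta<3\cdot10^{-5},\qquad0.37<\mu'<\delta_2<\mu<0.4961,\qquad0<\theta<\delta_2.
\end{equation}
The cycle is completed by
\begin{equation}\label{cycle}
g_4:=\frac{y_2-\beta y_0}{\mu},\quad
g_5:=\phi_1\frac{y_2+by_0}{\mu'},\quad
g_6:=\phi_2\frac{y_3}{\delta_3},\quad
u_4:=u_3+\frac{\mu(u_0-bu_2)}{b+\beta}.
\end{equation}
Each $g_k$ has third component $\phi_k$. From~\eqref{dual}, the numbers $E_{kj}:=g_k^Tu_j/\phi_k$ are as follows, where the two starred entries will not be needed:
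\begin{equation}\label{table}
\begin{array}{c|ccccc}
 & j=0 & j=1 & j=2 & j=3 & j=4\\ \hline
k=1 & 0 & -10^3 & -10^3 & -10^3(1-1/\kappa) & -10^3(1-1/\kappa-\theta)\\
k=2 & 0 & 0 & -2 & -2 & -2(1-\theta)\\
k=3 & 0 & \kappa/\phi_3 & 0 & -1/\phi_3 & -1/\phi_3\\
k=4 & -\beta/\mu & \kappa/\mu & 1/\mu & 0 & -1\\
k=5 & b/\mu' & \kappa/\mu' & 1/\mu' & 0 & 0\\
k=6 & * & * & 1/(\mu\delta_3) & 1/\delta_3 & 0
\end{array}
\end{equation}

The parameter $b$ can be tuned so that the cycle may be repeated.

\begin{lemma}\label{lemma:cycle}
Let $(g_0,g_1,g_2)$ be admissible and let $\omega\in[1,16/9]$. There is $b\in[1/40,1/8]$ such that $(g_4,g_5,g_6)$ is admissible and
\[
1.9\le U_4/U_0\le10,\qquad U_4(\gamma_5-\gamma_6)=\omega\,U_0(\gamma_1-\gamma_2).
\]
\end{lemma}

\begin{proof}
We have $\det(y_2,y_0,g_3)=-\kappa\det(g_0,g_1,g_2)$, and so~\eqref{cycle} gives
\[
J:=\frac{\det(g_4,g_5,g_6)}{\det(g_0,g_1,g_2)}=\frac{\phi_1\phi_2\kappa(b+\beta)}{\delta_3\mu\mu'}>0.
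\]
Thus the new triple is linearly independent. By the last column of~\eqref{table}, the first of the three vectors associated with it by~\eqref{dual} is $u_4$. Call the second one $u_5$.
Set
\[
\Theta:=\delta_3V_3,\qquad\Pi:=\frac{(1-\beta V_2)\mu'}{b+\beta}.
\]
By~\eqref{V}, $\Theta$ does not depend on $b$ and lies in $[2.9,5]$.
The identity $\mu(1+bV_2)-(b+\beta)(D+\delta_2V_2)=(1-\beta V_2)\mu'$ and~\eqref{V} yield
\[
\frac{U_4}{U_0}=-V_3+\frac{\mu(1+bV_2)}{b+\beta}=\Pi-\Theta.
\]
The basis $(u_3,u_4,-u_5)$ is dual to $(y_3,y_4,g_5)$. Expanding $(0,0,1)$ in it, we find
\begin{equation}\label{U5}
\phi_1U_5=\delta_3U_3-DU_4=-\Theta U_0-DU_4.
\end{equation}
Cramer's rule gives $U_0\det(g_0,g_1,g_2)=-\phi_1\phi_2(\gamma_1-\gamma_2)$, and likewise for the new triple. Therefore
\begin{equation}\label{ratio}
\frac{U_4(\gamma_5-\gamma_6)}{U_0(\gamma_1-\gamma_2)}=J(\Pi-\Theta)^2,\qquad\text{where}\qquad J\Pi=\frac{\kappa(1-\beta V_2)}{8\mu}\in(0.48,0.51)
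\end{equation}
by~\eqref{bounds}.

Again by~\eqref{bounds}, $\Pi>18>3\Theta$ for $b=1/40$, while $\Pi<3<5\Theta/3$ for $b=1/8$.
Hence there is an interval of values of $b$ on which $\Pi$ goes from $3\Theta$ to $5\Theta/3$ without leaving $[5\Theta/3,3\Theta]$.
On this interval, $U_4/U_0\in[1.9,10]$, and~\eqref{U5} reads $\phi_1U_5=-(D+\tau')U_4$ with $\tau'=\Theta/(\Pi-\Theta)\in[1/2,3/2]$.
At one endpoint the ratio in~\eqref{ratio} exceeds $0.48\cdot4\Theta/3>16/9$. At the other it is less than $0.51\cdot4\Theta/15<1$.
By continuity it equals $\omega$ for some $b$, and then $\gamma_5>\gamma_6$.
\end{proof}

Starting from~\eqref{start}, we apply Lemma~\ref{lemma:cycle} repeatedly, with $\omega=(m+4)^2/(m+3)^2$ in the cycle that begins at index $4m$.
This defines $g_k$, $u_k$ and $a_k$ for all $k\ge0$, with
\begin{equation}\label{Lambda}
\Lambda_m:=U_{4m}(\gamma_{4m+1}-\gamma_{4m+2})=1000(m+3)^2/9.
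\end{equation}
We set $x_0:=(1,0,0)$, $s_k:=a_ku_k$ and $x_{k+1}:=x_k+s_k$. By~\eqref{ak}, the first coordinate of $x_k$ is $t_k$, and we write $x_k=(t_k,w_k,z_k)$.

\begin{lemma}\label{lemma:isbfgs}
We have $g_k^Ts_k=-a_k$ and $g_{k+1}^Ts_k=0$ for all $k$. If $B_0:=\sum_{i=0}^2g_ig_i^T$ and $B_k$ is updated as in Algorithm~\ref{alg:bfgs}, then every $s_k$ is a positive multiple of $-B_k^{-1}g_k$.
\end{lemma}

\begin{proof}
The two equalities are contained in~\eqref{dual} and~\eqref{table}.
Say that a matrix is \textit{built on} three independent vectors if it is a positive combination of their three outer squares.
Suppose that $B_k$ is built on $g_k$ and two vectors orthogonal to $u_k$. Then $B_ku_k$ is a negative multiple of $g_k$, and the update simply replaces the term in $g_kg_k^T$ with $y_ky_k^T/a_k$.

Let $B_0$ be built on $(g_0,g_1,g_2)$. Applying this observation three times, with~\eqref{dual}, we see that $B_1$ is built on $(g_1,g_2,y_0)$, that $B_2$ is built on $(g_2,y_0,y_1)$, and that $B_3=\sum_{j=0}^2y_jy_j^T/a_j$. Since $b\beta=a_2/a_0$,
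\[
\frac{y_0y_0^T}{a_0}+\frac{y_2y_2^T}{a_2}=\frac{b(y_2-\beta y_0)(y_2-\beta y_0)^T+\beta(y_2+by_0)(y_2+by_0)^T}{(b+\beta)a_2}.
\]
Thus $B_3$ is built on $(g_3,g_4,g_5)$. As $g_4$ and $g_5$ are orthogonal to $u_3$, the observation applies once more, and $B_4$ is built on $(g_4,g_5,y_3)$, that is, on $(g_4,g_5,g_6)$. The lemma follows by induction on the cycles.
\end{proof}

\subsection{Convex position of the tangent planes}
Define the prospective objective values and two families of affine functions by
\[
f_k:=10^{-4}\sum_{i\ge k}a_i,\qquad \ell_k(x):=t_k\,g_k^T(x-x_k),\qquad p_k(x):=\ell_k(x)+f_kt.
\]
The coefficients of $w$ and $z$ in $\ell_k$ and in $p_k$ are $\gamma_k$ and $1$.
By~\eqref{V}, \eqref{ak} and Lemma~\ref{lemma:cycle}, there is $C$ such that
\begin{equation}\label{sizes}
C^{-1}\le a_kU_{4m}\le C,\quad C^{-1}\le f_kU_{4m}\le C\quad(4m\le k\le4m+5),\qquad f_{k+i}\le C\,1.9^{-i/4}f_k.
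\end{equation}
The four numbers $a_k$ of cycle $m$ sum to less than $1000/U_{4m}$, so that $f_k<1/4$ for all $k$.

The function $p_k$ is meant to be the tangent plane of $P$ at $x_k$. We show that this is compatible with convexity and smoothness.

\begin{proposition}\label{prop:convex}
The following holds:
\begin{enumerate}[label=(\roman*)]
\item there is $c>0$ such that $p_j(x_j)-p_k(x_j)\ge c\max\{f_j,f_k\}$ for all distinct $j,k\ge1$;
\item the sequence $\{x_k\}$ is bounded, and there is an affine function $p_\infty$ such that the coefficients of $p_k-p_\infty$ are $O(k^2f_k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w=\lambda_m(t)$ be the line through $(t_{4m},w_{4m})$ and $(t_{4m+1},w_{4m+1})$. Recall that $t_{4m}=1$, that $t_{4m+1}=1000$, and that all $t_k$ lie in $[1,1000]$.

\smallskip
\textit{Step 1: one cycle.} Fix $m$ and, in this step, subtract $4m$ from all iteration indices. We have
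\[
\ell_k(x_k)=0,\qquad\ell_k(x_{j+1})-\ell_k(x_j)=a_jE_{kj}.
\]
Since $1-1/\kappa>0.4989$ and $0<\theta<0.496$, we have $E_{14}<-2<E_{24}<-1$. So all entries of~\eqref{table} with $j\ge k$ are at most $-1$.
In rows $1$ to $5$, the entries with $j<k$ are non-negative except for $E_{40}$. Moreover, $a_0E_{40}+a_1E_{41}>0$, because $\beta a_0\le40a_2<a_1$. Hence, for $1\le k\le5$ and $0\le j\le5$,
\begin{equation}\label{local}
\ell_k(x_j)\le0\quad\text{if }j\le k,\qquad\ell_k(x_j)\le-\sum_{i=k}^{j-1}a_i\quad\text{if }j>k.
\end{equation}

Next, let $d_m:=w_0-w_4$. Since $t_0=t_4$,
\[
R_k:=\sum_{j=0}^3a_jE_{kj}=\ell_k(x_4)-\ell_k(x_0)=z_4-z_0-\gamma_kd_m.
\]
Row $5$ of~\eqref{table} dominates rows $1$ to $4$ entry by entry, rows $2$ and $3$ dominate row $1$, and $R_4>0>R_1$. Thus $R_1\le R_k\le R_5$ for $1\le k\le5$. Also,
\begin{equation}\label{dm}
(\gamma_1-\gamma_2)d_m=R_2-R_1\ge a_1,
\end{equation}
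so that $d_m>0$. We conclude that
\begin{equation}\label{slopes}
\gamma_5\le\gamma_k\le\gamma_1,\qquad1\le k\le5.
\end{equation}

Both $\ell_1$ and $\ell_2$ vanish at $x_0$ and $x_1$, and likewise $\ell_5$ and $\ell_6$ vanish at $x_4$ and $x_5$. Therefore
\begin{equation}\label{lines}
\ell_1-\ell_2=(\gamma_1-\gamma_2)(w-\lambda_m(t)),\qquad\ell_5-\ell_6=(\gamma_5-\gamma_6)(w-\lambda_{m+1}(t)).
\end{equation}
Comparing rows $1$ and $2$, we get $w_j\le\lambda_m(t_j)$ for $0\le j\le5$. In particular, $\lambda_{m+1}\le\lambda_m$ on $[1,1000]$.
Comparing rows $5$ and $6$ in columns $2$ and $3$, we get $w_j\ge\lambda_{m+1}(t_j)$ for $j=2,3$. Altogether,
\begin{equation}\label{strip}
\lambda_{m+1}(t_j)\le w_j\le\lambda_m(t_j),\qquad0\le j\le5.
\end{equation}

\smallskip
\textit{Step 2: earlier points.} We claim that $\ell_k(x_j)\le0$ whenever $k\ge1$ and $j\le k$.
For $k=1$ this is~\eqref{local}. Let $4m+2\le k\le4m+5$. If $j\ge4m$, we use~\eqref{local} again.
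If $j<4m$, then $w_j\ge\lambda_m(t_j)$ by~\eqref{strip} and the monotonicity of $\{\lambda_m\}$.
The function $\ell_k-\ell_{4m+1}$ does not depend on $z$, is non-increasing in $w$ by~\eqref{slopes}, and is non-positive at $x_{4m}$ and $x_{4m+1}$.
Hence $\ell_k(x_j)\le\ell_{4m+1}(x_j)$, and the claim follows by induction on $k$.

\smallskip
\textit{Step 3: later points.} Let $1\le k<j$ and $\pi:=(t_j-1)/999\in[0,1]$. We claim that
\begin{equation}\label{forward}
\ell_k(x_j)\le-\sum_{\substack{k\le i<j\\4\nmid i}}a_i-\pi\sum_{\substack{k\le i<j\\4\mid i}}a_i.
\end{equation}
Let $4m+1\le k\le4m+4$. If $j\le4m+5$, we use~\eqref{local}. Otherwise $w_j\le\lambda_{m+1}(t_j)$.
The function $\ell_k-\ell_{4m+5}$ does not depend on $z$ and is non-decreasing in $w$, and $\ell_{4m+5}$ vanishes at $x_{4m+4}$ and $x_{4m+5}$. So, by~\eqref{local},
\[
\ell_k(x_j)-\ell_{4m+5}(x_j)\le(1-\pi)\ell_k(x_{4m+4})+\pi\ell_k(x_{4m+5})\le-\sum_{i=k}^{4m+3}a_i-\pi a_{4m+4}.
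\]
Induction on $j-k$ proves~\eqref{forward}.

If $j\equiv1\pmod4$, then $\pi=1$ and $t_j=1000$.
Otherwise $t_j\le2$, and every multiple $i$ of $4$ with $k\le i<j$ satisfies $i+1<j$ and $a_i\le2502\,a_{i+1}$, by~\eqref{V} and~\eqref{ak}.
In both cases, \eqref{forward} gives
\[
\ell_k(x_j)\le-\frac{t_j}{5006}\sum_{i=k}^{j-1}a_i\le-\frac32t_j(f_k-f_j).
\]
Combining this with Step~2, for all distinct $j,k\ge1$ we obtain
\[
p_j(x_j)-p_k(x_j)=t_j(f_j-f_k)-\ell_k(x_j)\ge\tfrac12|f_j-f_k|\ge\tfrac12\,10^{-4}a_{\min\{j,k\}}.
\]
In view of~\eqref{sizes}, item~(i) is proved.

\smallskip
\textit{Step 4: size estimates.} The entries in rows $1$ to $5$ of~\eqref{table} are bounded uniformly in $m$. Hence $|\ell_k(x_j)|\le C/U_{4m}$ for $4m+1\le k\le4m+5$ and $4m\le j\le4m+5$.
Evaluating the first identity in~\eqref{lines} at $x_{4m+4}$ and $x_{4m+5}$, we get $\lambda_m-\lambda_{m+1}\le C/\Lambda_m$ on $[1,1000]$.
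These bounds are summable by~\eqref{Lambda}, so $\{w_k\}$ is bounded by~\eqref{strip}.

By~\eqref{dm} and~\eqref{sizes}, $d_m\ge1/(C\Lambda_m)$. The projections of $x_{4m}$, $x_{4m+1}$ and $x_{4m+4}$ on the $(t,w)$ plane thus form a triangle of area $999d_m/2\ge1/(C\Lambda_m)$, contained in a fixed bounded set.
For $4m+1\le k\le4m+4$, the function $p_{k+1}-p_k$ depends only on $(t,w)$ and is $O(f_k)$ at the vertices of this triangle.
By Cramer's rule, its coefficients are $O(\Lambda_mf_k)=O(k^2f_k)$.
The geometric decay in~\eqref{sizes} now gives the limit $p_\infty$ and the stated estimate.
Finally, $\{z_k\}$ is bounded because $p_k(x_k)=f_kt_k$ and the coefficient of $z$ in $p_k$ is $1$.
\end{proof}

\subsection{The objective function}
We smooth the maximum of the functions $p_k$ by the regularized maximum of~\cite[Chapter~I, Lemma~5.18]{demailly}, with a different width for each function.

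\begin{lemma}\label{lemma:smooth}
There are $\varepsilon>0$ and a convex function $P\in C^\infty(\R^3)$ with $\partial P/\partial z=1$ such that, for every $k\ge1$ and all $x$ near $x_k$,
\[
P(x)=p_k(x)+\varepsilon f_kr_k(x),\qquad\text{where}\quad r_k(x):=(t-t_k)^2+(w-w_k)^2.
\]
\end{lemma}

\begin{proof}
With $c$ as in Proposition~\ref{prop:convex}, choose $\varepsilon>0$ such that $\varepsilon(3+\sup_{j,k}r_k(x_j))\le c$.
The functions $q_k:=p_k-p_\infty+\varepsilon f_kr_k$ are convex and do not depend on $z$. On every compact set, all their derivatives are $O(k^2f_k)$. Moreover,
\begin{equation}\label{margin}
q_j(x_j)-q_k(x_j)\ge3\varepsilon\max\{f_j,f_k\}\qquad(j\ne k).
\end{equation}
Let $\vartheta$ be an even $C^\infty$ probability density supported in $[-1,1]$. For $N\ge1$ and $v\in\R^N$, set
\[
M_N(v):=\int_{\R^N}\max_{1\le k\le N}(v_k+\varepsilon f_k\zeta_k)\prod_{k=1}^N\vartheta(\zeta_k)\,d\zeta,\qquad P_N:=M_N(q_1,\ldots,q_N).
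\]
The function $M_N$ is smooth, convex and non-decreasing in each variable, so $P_N$ is smooth and convex.
By~\eqref{margin} and the equicontinuity of $\{q_k\}$, each $x_j$ has a neighborhood on which $P_N=q_j$ for all $N\ge j$.

The maximum is $1$-Lipschitz in each variable. Letting one derivative act on it and the others on the densities, we get
\[
|\partial_{k_1}\cdots\partial_{k_s}M_N|\le\frac{C_s}{f_{k_2}\cdots f_{k_s}},
\]
where $C_s$ does not depend on $N$ or on the indices, and we may take $k_1$ to be the largest index.
By the chain rule, on a compact set every derivative of $P_N$ of order $d\ge1$ is bounded by a constant times
\[
\sum_{s=1}^d\ \sum_{k_1\ge k_2,\ldots,k_s}\frac{\prod_{i=1}^sk_i^2f_{k_i}}{f_{k_2}\cdots f_{k_s}}\le d\sum_{k\ge1}k^{3d}f_k<\infty.
\]
By the Arzel\`a--Ascoli theorem, a subsequence of $\{P_N\}$ converges locally uniformly, with all derivatives. Adding $p_\infty$ to the limit gives $P$.
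\end{proof}

It remains to extend $P(x)/t$ to a pseudoconvex function on the whole space.

\begin{proof}[Proof of Theorem~\ref{th:example}]
Let $n=3$ and $R>\sup_k\norm{x_k}$. Choose $\xi,\chi,\psi\in C^\infty(\R)$ such that
\begin{itemize}
\item $\xi$ is convex, $\xi\ge1/4$, and $\xi(t)=t$ for $t\ge1/2$;
\item $\chi\le1$, $0\le\chi'\le1$, and $\chi(v)=v$ for $v\le1/2$;
\item $\psi$ is convex, vanishes on $(-\infty,0]$, and $\psi'>0$ on $(0,\infty)$.
\end{itemize}
Define
\[
\Phi(x,v):=P(x)+\psi(\norm x^2-R^2)+(1-\chi(v))\xi(t)-t+\chi(v)-v.
\]
For each $v$, this function is convex and coercive in $x$. Moreover,
\[
\partial_v\Phi=-\chi'(v)\xi(t)-(1-\chi'(v))\le-1/4.
\]
Hence the equation $\Phi(x,f(x))=0$ defines a function $f\in C^\infty(\R^3)$. Its level sets $\{x\colon\Phi(x,v)\le0\}$ are bounded, and $\nabla f(x)$ is a positive multiple of $\nabla_x\Phi(x,f(x))$.
If $\nabla f(x)^T(x'-x)\ge0$, then convexity gives $\Phi(x',f(x))\ge0$, that is, $f(x')\ge f(x)$. So $f$ is pseudoconvex.

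The stationary points of $f$ are its minimizers. They form a non-empty convex set, on which $\Phi(\cdot,\min f)$ vanishes.
This set does not meet the ball $\norm x\le R$, where $\partial_z\Phi=1$. Outside that ball $\nabla_x^2\Phi\succ0$, so the set is a single point.

If $\norm x\le R$, $t\ge1/2$ and $v\le1/2$, then $\Phi(x,v)=P(x)-vt$. Since $P(x_k)/t_k=f_k<1/4$, Lemma~\ref{lemma:smooth} shows that, for $k\ge1$ and $x$ near $x_k$,
\begin{equation}\label{fnear}
f(x)=\frac{P(x)}t=f_k+\frac{t_k\,g_k^T(x-x_k)+\varepsilon f_kr_k(x)}t.
\end{equation}
Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.
Since $g_{k+1}^Ts_k=0$ and $t_{k+1}\ne t_k$, formula~\eqref{fnear} also shows that $x_{k+1}$ is a strict local minimizer of $f$ on the line through $x_k$ and $x_{k+1}$.
By pseudoconvexity, it is the only stationary point of the restriction of $f$ to that line.

By Lemma~\ref{lemma:isbfgs}, Algorithm~\ref{alg:bfgs} with exact line searches, started from $x_1$ and $B_1$, therefore generates $\{x_k\}_{k\ge1}$, and item~(i) holds.
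Item~(ii) follows from $f_k-f_{k+1}=10^{-4}a_k$ and $g_{k+1}^Ts_k=0$.
The first coordinates $t_k$ oscillate and $\norm{g_k}\ge\phi_k\ge10^{-3}$. In particular, no limit point is a minimizer, and item~(iii) holds.

The change of variables $x\mapsto B_1^{1/2}x$ preserves all these properties and turns the initial matrix into $I$.
For $n>3$, we add the sum of the squares of the new variables to $\Phi$ and start with these variables equal to zero. They then remain zero at all iterations.
\end{proof}

\begin{remark}
When every line search returns the unique minimizer on the line, the BFGS update, the DFP update and their convex combinations produce the same iterates~\cite{dixon}. So Theorem~\ref{th:example} applies to all of them.
No example with these properties exists for $n=2$: Powell~\cite{powell00} proved that $\liminf_k\norm{g_k}=0$ for every $C^2$ function of two variables with bounded level sets, if each line search finds the first local minimizer.
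\end{remark}

\section{Conclusions}\label{sec:conclusions}
Powell's theorem does not extend to all pseudoconvex functions, even with exact line searches. A safeguard on the matrices, such as the one used in~\cite{cristofari}, therefore cannot simply be omitted on this class.
For bounded sequences and strong Wolfe or exact line searches, however, there is only one possible obstruction: a segment in a level surface along which the length of the gradient varies.
When no such segment exists, and in particular for strictly pseudoconvex functions, the ordinary BFGS method is globally convergent.

Two earlier positive results that do not assume convexity are the planar theorem of~\cite{powell00} and the theorem of Pu and Yu~\cite{puyu}, according to which a convergent sequence has a stationary limit. Both concern exact line searches.
Theorem~\ref{th:conv} requires pseudoconvexity, but it holds in every dimension, allows inexact line searches and does not assume that the iterates converge.
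Compared with the non-convex examples of~\cite{dai02,dai13,diao,masc04,masc14}, the new feature of Theorem~\ref{th:example} is that all level sets are convex and the only stationary point is the global minimizer.

Three questions are not answered here.
The first is whether Theorem~\ref{th:conv} holds under the weak Wolfe conditions, that is, with $c_3=\infty$. Our proof uses $c_3<\infty$ in Lemma~\ref{lemma:variation}.
The second is whether pseudoconvex counterexamples exist for every value of $c_1$, as ours is established for values up to the customary $10^{-4}$.
The third is what happens when undamped BFGS matrices are combined with a positive regularization term instead of a line search.

\end{document}
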